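# The Exact Convergence Law of the HOT Algorithm for Optimal Transport Between High-Resolution Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOT algorithm solves a reduced linear program for quadratic optimal transport (OT) between two images with $M$ pixels. Its $O(1/k)$ guarantee has a constant that depends on the resolution. This paper determines how the algorithm actually converges when the resolution is high. For a fixed penalty parameter $\sigma$ and $1\ll k\ll M^{3/2}$, the objective error of the $k$-th iterate is $(\mathcal E+o(1))(\sigma k)^{-2/3}$, where $\mathcal E$ is an explicit integral involving the Brenier map. The KKT residual has exact order $k^{-5/6}$. These laws hold for every pair of bounded densities that are positive almost everywhere on their supports, with no smoothness assumption. The leading error can be read from the iterate and subtracted. Tail-averaged ADMM has the same objective exponent, and a smaller constant when sufficiently over-relaxed. Finally, even with the best fixed $\sigma$, HOT needs $\Theta(\varepsilon^{-5/4})$ iterations to attain and keep accuracy $\varepsilon\gg1/M$. The same iteration on the unreduced model needs $\Theta(\varepsilon^{-3/2})$.

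## I. Introduction

The squared Kantorovich-Wasserstein (KW) distance between two images with $M=n^2$ pixels is the value of a linear program with $M^2$ variables. Auricchio et al. [2] reduced this number to $2M^{3/2}$ by moving mass along one axis at a time. Zhang, Gu, Yuan and Sun [1] solve the reduced model by a Halpern-Peaceman-Rachford iteration, called HOT, at a cost of $O(M^{3/2})$ flops per step. They bound its Karush-Kuhn-Tucker (KKT) residual by $O(R_0/k)$, where $R_0$ is the distance from the starting point to a solution.

Their runs on $512\times512$ images stop after about a thousand iterations, although the model has more than $10^8$ variables. In this regime $R_0$ cannot be treated as a constant, because optimal flows concentrate on a surface as the grid is refined. We therefore ask: *what is the error of HOT after $k$ iterations when the images are fine compared with $k$?* We find the exponent and the leading constant for each pair of images.

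### A. Related work and existing challenges

Two lines of work bear on this question: worst-case analyses of first-order methods, and the asymptotics of regularized OT.

**Challenges with worst-case bounds:** The guarantees for Halpern methods [1], [3]–[5], Douglas-Rachford splitting [6] and restarted primal-dual methods [7] involve the problem size or a distance to the solution set. Jacobs, Léger, Li and Osher [8] obtained grid-independent upper bounds for total variation and earth mover problems by comparing with approximate solutions of moderate norm. We use the same device for our upper bounds. Chizat [9] proved tight dimension-dependent exponents for gradient methods on smooth functionals of measures. To our knowledge, neither the leading term of the error nor a matching lower bound for each instance was known for HOT or ADMM on an OT problem.

**Challenges with the regularization viewpoint:** Eckstein and Nutz [10] found the order of the bias of quadratically regularized OT. Garriz-Molina, González-Sanz and Mordant [11] found its leading constant under regularity assumptions, and related the resulting parabolic profiles to the porous medium equation. These results concern minimizers of the unreduced model, not iterates. Halpern's anchor acts as a vanishing quadratic penalty [12], but its iterates need not follow the regularization path to leading order. Our argument for this needs supports that shrink along the path. That property holds on a simplex and can fail on transport polytopes [13].

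Table I compares the bound of [1] with our results. These results describe HOT and are not lower bounds for OT itself. Methods in other geometries [14] and exact flow algorithms [15] have different guarantees.

**Table I.** Convergence at high resolution. The first two result columns are for fixed $\sigma$.

| Method | Objective error | KKT residual | Iterations, best $\sigma$ |
|---|---|---|---|
| HOT, bound of [1] | $O(1/k)$, constant depends on $M$ | $O(R_0/k)$ | depends on $R_0$ |
| **HOT, this paper** | $\sim\mathcal E_1(\sigma k)^{-2/3}$ | $\Theta(k^{-5/6})$ | $\Theta(\varepsilon^{-5/4})$ |
| Iteration of [3] on the original model, this paper | $\sim\mathcal E_2(\sigma k)^{-1/2}$ | $\Theta(k^{-3/4})$ | $\Theta(\varepsilon^{-3/2})$ |

### B. Contributions

We show that the regularized problem is asymptotically equivalent to a relaxation over a product of simplices. Supports do shrink in this relaxation, which lets us build an approximate trajectory of the algorithm. The consequences are as follows.

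1. After $k$ steps, HOT computes the quadratically regularized flow with parameter $1/(\sigma k)$, up to a vanishing relative error. This remains true under any restart schedule.
2. We obtain the leading term of the objective error, the order of the KKT residual, and a computable correction that removes the leading term.
3. We obtain the corresponding law for tail averages of generalized ADMM.
4. We prove matching upper and lower bounds on the iteration count, optimized over $\sigma$. They show that the reduced model improves the exponent of the iteration count as well as the cost per iteration.

Section II studies the regularized models, and Section III analyzes the algorithms. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

**Notation.** Arrays are identified with step functions on unit cubes. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L^2$ product, the $L^2$ norm and the $L^1$ norm. Inequalities, minima and absolute values of vectors are pointwise, and $x_\pm=\max(\pm x,0)$. We write $a\sim b$ if $a/b\to1$. Constants $C$ depend only on the two densities and may change from line to line.

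## II. Kantorovich-Wasserstein distances at high resolution

### A. The reduced model and the original model

We make the following assumptions throughout.

1. $\mu$ and $\nu$ are probability densities on $\Omega=[0,1]^2$, bounded by $\Lambda$.
2. Each density is positive almost everywhere on its closed support.
3. The histograms $\mu_n,\nu_n$ are their averages over the cells of the $n\times n$ grid, with $n\ge2$ and $M=n^2$.

Write $p$ for a source point and $q$ for a target point. The *reduced model* has nonnegative variables $x=(f^{(1)}(p,q_1),f^{(2)}(q,p_2))$, with costs $(p_1-q_1)^2$ and $(p_2-q_2)^2$ evaluated at cell centers. Its constraints are
$$
\int f^{(1)}dq_1=\mu_n(p),\qquad \int f^{(2)}dp_2=\nu_n(q),\qquad \int f^{(1)}dp_1=\int f^{(2)}dq_2 .
$$
The units of [1] are recovered by multiplying $x$, $c$ and $\sigma$ by $n^{-3}$, $n^2$ and $n^{-5}$. This rescaling does not change the algorithm.

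The *original model* has a variable $x(p,q)\ge0$ with marginals $\mu_n,\nu_n$ and cost $|p-q|^2$. Both models have the form
$$
W_n=\min\{\langle c,x\rangle : Ax=b,\ x\ge0\}, \tag{1}
$$
with the same value [2]. Let $P$ be the orthogonal projector onto $\ker A$.

A *fiber* consists of the variables with a common $p$ or, for $f^{(2)}$, a common $q$. The constraints prescribe the mass of every fiber. We treat both models together by letting $d$ be the fiber dimension:
$$
d=1\ \text{ for the reduced model},\qquad d=2\ \text{ for the original model}.
$$
For a density $\pi$ on $\Omega^2$, let $[\pi]$ be its array of cell averages if $d=2$. If $d=1$, take the cell averages of its marginals in $(p,q_1)$ and $(q,p_2)$. When $\pi$ couples $\mu$ and $\nu$, the vector $[\pi]$ is feasible for (1).

We use the following facts from [16], [17] and Alexandrov's theorem [18, Thm. 14.25]. There are convex functions on $\mathbb R^2$ satisfying
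$$
\phi(p)=\max_{q\in\Omega}\{p\cdot q-\psi(q)\},\qquad \psi(q)=\max_{p\in\Omega}\{p\cdot q-\phi(p)\},
$$
such that $T=\nabla\phi$ pushes $\mu$ to $\nu$ and is injective on a set of full measure. For $\mu$-almost every $p$, the subdifferential $\partial\phi$ is differentiable at $p$ with a positive definite derivative $H=H(p)$. Moreover, $\partial\psi$ is differentiable at $Tp$ with derivative $H^{-1}$, and $\mu(p)=\nu(Tp)\det H$. Our constants are
$$
\begin{aligned}
\mathcal E_1&=\frac15\Big(\frac34\Big)^{2/3}\int\mu^{5/3}H_{11}^{-1/3}\big(1+(\det H)^{-1/3}\big)\,dp,\\
\mathcal E_2&=\frac13\sqrt{\frac2\pi}\int\mu^{3/2}(\det H)^{-1/4}\,dp .
\end{aligned} \tag{2}
$$

Put $D(p,q)=2(\phi(p)+\psi(q)-p\cdot q)$. On $\Omega^2$ it takes values in $[0,4]$, and $D(p,Tp)=0$. For $d=2$ let $\zeta^\circ=D$. For $d=1$ let $\chi(q_1,p_2)=\max_{p_1\in[0,1]}\{p_1q_1-\phi(p)\}$ and
$$
\zeta^\circ=2\big(\phi(p)+\chi(q_1,p_2)-p_1q_1,\ \ \psi(q)-\chi(q_1,p_2)-p_2q_2\big).
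$$
These two components are nonnegative and add up to $D$. Let $\zeta$ and $\bar D$ be the cell averages of $\zeta^\circ$ and $D$. Since $\zeta-c$ is a combination of constraint rows,
$$
0\le\zeta\le4,\qquad P\zeta=Pc,\qquad \langle\zeta,[\pi]\rangle=\int\bar D\,d\pi . \tag{3}
$$

The next estimate adapts the block approximation of [19] and the integrated second-order estimate of [20]. It is proved in Appendix A.

**Proposition 1.** *For $1/n\le r\le1$ there is a feasible $v$ with $\|v\|^2\le Cr^{-d}$ and $\langle\zeta,v\rangle\le Cr^2$.*

Taking $r=1/n$ and $r=1$ shows that every solution of $Ax=b$ satisfies
$$
\big|\langle c,x\rangle-W_n-\langle\zeta,x\rangle\big|\le Cn^{-2},\qquad \|x-Px\|\le C. \tag{4}
$$

### B. Quadratically regularized flows

For $\lambda>0$ define
$$
\gamma=\frac d{d+2},\qquad h=\lambda^{-1/(d+2)},\qquad R^2=\lambda^\gamma=\lambda h^2=h^{-d}. \tag{5}
$$
Let $J_\lambda(x)=\lambda\langle\zeta,x\rangle+\frac12\|x\|^2$. Denote its minimizer over the feasible set of (1) by $v_\lambda$, and the minimum by $\Psi(\lambda)$. By (3), $v_\lambda$ also minimizes $\langle c,x\rangle+\|x\|^2/(2\lambda)$ over this set.

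Now keep only nonnegativity and the fiber masses. Denote the minimizer of this relaxation by $\xi_\lambda$, and its value by $\Phi(\lambda)\le\Psi(\lambda)$. Then
$$
\xi_\lambda=(\alpha_\lambda-\lambda\zeta)_+=\alpha_\lambda-\lambda\zeta+s_\lambda,\qquad s_\lambda=(\lambda\zeta-\alpha_\lambda)_+,
$$
where $\alpha_\lambda\ge0$ is constant on each fiber and is zero on fibers of zero mass. In particular, $P\alpha_\lambda=0$.

The mass constraint makes $\alpha_\lambda$ nondecreasing and $\alpha_\lambda/\lambda$ nonincreasing in $\lambda$. Hence, with $s_0=0$,
$$
0\le s_{\lambda'}-s_\lambda\le(\lambda'-\lambda)\zeta\qquad(0\le\lambda\le\lambda'). \tag{6}
$$
For every solution of $Ax=b$, we have $\langle\alpha_\lambda,x-\xi_\lambda\rangle=0=\langle s_\lambda,\xi_\lambda\rangle$. Expanding the square gives
$$
J_\lambda(x)=\Phi(\lambda)+\langle s_\lambda,x\rangle+\tfrac12\|x-\xi_\lambda\|^2. \tag{7}
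$$

The relaxation loses nothing to leading order, as we prove in Appendix B.

**Proposition 2.** *We have $0<\mathcal E_d<\infty$, and $\liminf\Phi(\lambda)/R^2\ge\mathcal E_d/\gamma$ whenever $n,\lambda\to\infty$. If also $nh\to\infty$, then*
$$
\Phi(\lambda)\sim\Psi(\lambda)\sim\mathcal E_dR^2/\gamma .
$$

**Corollary 1.** *Let $\lambda\to\infty$ and $nh\to\infty$. Then*
$$
\langle\zeta,v_\lambda\rangle\sim\langle\zeta,\xi_\lambda\rangle\sim\mathcal E_dh^2,\qquad \|v_\lambda\|^2\sim\tfrac4d\,\mathcal E_dR^2. \tag{8}
$$
*For fixed $\theta>0$, uniformly over $\theta\lambda\le\lambda'\le\lambda''\le\lambda$,*
$$
\langle s_{\lambda''},v_{\lambda'}\rangle+\tfrac12\|v_{\lambda'}-\xi_{\lambda''}\|^2\le C(\lambda')^{\gamma-2}(\lambda''-\lambda')^2+o(R^2). \tag{9}
$$

*Proof.* The functions $\Psi$ and $\Phi$ are concave, with supergradients $\langle\zeta,v_\lambda\rangle$ and $\langle\zeta,\xi_\lambda\rangle$. Bound these by the difference quotients at $(1\pm\tau)\lambda$, apply Proposition 2, and let $\tau\to0$. This gives the first part of (8). The second follows from $\frac12\|v_\lambda\|^2=\Psi(\lambda)-\lambda\langle\zeta,v_\lambda\rangle$.

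By (7), the left side of (9) equals
$$
\Psi(\lambda')+(\lambda''-\lambda')\langle\zeta,v_{\lambda'}\rangle-\Phi(\lambda'').
$$
Up to $o(R^2)$, this is the gap at $\lambda''$ between $t\mapsto\mathcal E_dt^\gamma/\gamma$ and its tangent at $\lambda'$. Taylor's theorem gives (9). ∎

## III. The convergence law of the HOT algorithm

### A. HOT and ADMM as iterations on one vector

**Algorithm 1** (HOT [1]). Fix $\sigma>0$ and start from $w^0=(y^0,z^0,x^0)=0$. For $i=0,1,\dots$:

1. Solve $AA^\top\bar y^i=b/\sigma-A(x^i/\sigma+z^i-c)$.
2. Set $\bar x^i=x^i+\sigma(A^\top\bar y^i+z^i-c)$.
3. Set $\bar z^i=(c-A^\top\bar y^i-\bar x^i/\sigma)_+$.
4. Set $w^{i+1}=\frac1{i+2}w^0+\frac{i+1}{i+2}(2\bar w^i-w^i)$.

A *restart* at time $a$ makes $w^a$ the anchor and replaces $i$ by $i-a$ in the weights of Step 4. *Generalized ADMM* replaces Step 4 by $w^{i+1}=(1-\rho)w^i+\rho\bar w^i$, with a fixed $\rho\in(0,2]$.

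Put
$$
u^i=x^i+\sigma z^i,\qquad g^i=c-A^\top\bar y^i,\qquad e_i=\min(\bar x^i,\sigma g^i).
$$
Steps 1–3 give $A\bar x^i=b$, $u^i=\bar x^i+\sigma g^i$ and $e_i=\sigma(g^i-\bar z^i)$. All these methods therefore take the form
$$
u^{i+1}=\beta_iu^a+(1-\beta_i)(u^i-\rho e_i). \tag{10}
$$
For HOT, $\rho=2$ and $\beta_i=1/(i-a+2)$, where $a\le i$ is the latest restart time, or $0$ if there is none. For ADMM, $\beta_i=0$. For any feasible $v$ we also have
$$
\bar x^i-v=P(u^i-v-\sigma\zeta). \tag{11}
$$

**Proposition 3.** *Let $v$ be feasible and let $m\ge0$. Put $\hat e=\sigma P(\zeta-m)$ and $\hat u=v+\sigma m+2\hat e$. Then*
$$
\sigma\langle\zeta,\bar x^i-v\rangle\le\langle e_i,u^i-v\rangle-\|e_i\|^2, \tag{12}
$$
$$
\|(u^i-\rho e_i)-(\hat u-\rho\hat e)\|^2\le\|u^i-\hat u\|^2+2\rho\sigma\langle m,v\rangle. \tag{13}
$$
*For HOT, in addition,*
$$
(i-a)\|e_i\|^2+\langle e_i,u^i-u^a\rangle\le0. \tag{14}
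$$

*Proof.* Drop the index $i$. The vectors $\bar x-e$ and $\sigma g-e$ have disjoint supports, so $\sigma\langle g,\bar x\rangle=\langle e,u\rangle-\|e\|^2$. Also, $\sigma\langle g,v\rangle\ge\langle e,v\rangle$ and $\langle g-\zeta,\bar x-v\rangle=0$. This proves (12).

Since $\bar x\ge e$, equation (11) gives
$$
\begin{aligned}
\sigma\langle\zeta,\bar x-v\rangle&=\langle\hat e,\bar x-v\rangle+\sigma\langle m,\bar x-v\rangle\\
&\ge\langle\hat e,u-v-\sigma m\rangle-\|\hat e\|^2+\sigma\langle m,e\rangle-\sigma\langle m,v\rangle .
\end{aligned}
$$
Combining this with (12) yields $\langle e-\hat e,u-\hat u\rangle\ge\|e-\hat e\|^2-\sigma\langle m,v\rangle$. Expanding the left side of (13) and using $\rho\le2$ proves (13).

Inequality (14) is the usual Halpern estimate [4], [5], whose proof we recall. The map $u\mapsto u-2e=|2\bar x-u|$ is nonexpansive by (11). Hence
$$
\langle e_{i+1}-e_i,u^{i+1}-u^i\rangle\ge\|e_{i+1}-e_i\|^2 .
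$$
With $j=i-a$, equation (10) gives
$$
u^{i+1}-u^i=-\frac{u^{i+1}-u^a}{j+1}-2e_i=-\frac{u^i-u^a}{j+2}-\frac{2(j+1)}{j+2}e_i .
$$
Use the first expression against $e_{i+1}$ and the second against $e_i$. If $V_i$ denotes the left side of (14), the result is $V_{i+1}/(j+1)\le V_i/(j+2)$. Since $V_a=0$, the claim follows. ∎

### B. The leading term of the error

Set $\lambda=\sigma k$ for HOT and $\lambda=\rho\sigma k$ for ADMM, and define $h,R$ by (5). We consider any sequence of triples $(n,k,\sigma)$ such that
$$
\lambda\to\infty,\qquad nh\to\infty,\qquad \sigma=o(R). \tag{15}
$$
These conditions force $k\to\infty$. For the reduced model with fixed $\sigma$, they say exactly that $1\ll k\ll M^{3/2}$.

**Proposition 4.** *Assume (15). For HOT with any restart schedule, and for ADMM,*
$$
\max_{i\le k}\|u^i\|=O(R),\qquad \|u^k-v_\lambda\|+\|\bar x^k-v_\lambda\|=o(R).
$$

*Proof.* We construct a reference trajectory and compare with it through (13).

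Fix an integer $L$. Put $\lambda_i=i\lambda/k$, and divide time into windows with endpoints $k_\ell=\lfloor\ell k/L\rfloor$. For $1\le\ell\le L$, let $v^\ell,\xi^\ell,s^\ell$ be the vectors of Section II-B at parameter $\lambda_{k_\ell}$. Set $v^0=v^1$ and $s^0=0$. Let $\tilde v_i$ and $\tilde s_i$ interpolate these values linearly in $i$. Every $\tilde v_i$ is feasible.

The slope $t_i=(\tilde s_{i+1}-\tilde s_i)/(\lambda_{i+1}-\lambda_i)$ is constant on each window. By (6), $0\le t_i\le\zeta$. Define
$$
m_i=t_i\quad\text{for ADMM},\qquad m_i=\frac{t_i}2+\frac{t_a+\dots+t_i}{2(i-a+1)}\quad\text{for HOT},
$$
and put $m_k=m_{k-1}$. Substitution shows that
$$
\tilde s_{i+1}=\beta_i\tilde s_a+(1-\beta_i)(\tilde s_i+\rho\sigma m_i),\qquad
\lambda_{i+1}=\beta_i\lambda_a+(1-\beta_i)(\lambda_i+\rho\sigma).
$$
Consequently $X_i=P(\tilde s_i-\lambda_i\zeta)$ satisfies (10) exactly, with $e_i$ replaced by $\hat e_i=\sigma P(\zeta-m_i)$.

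Let $\hat u_i=\tilde v_i+\sigma m_i+2\hat e_i$ and $\delta_i=\hat u_i-X_i$. Subtracting the two recursions shows that $u^{i+1}-\hat u_{i+1}$ is a convex combination of
$$
(u^a-\hat u_a)+\delta_a-\delta_{i+1}
\quad\text{and}\quad
(u^i-\rho e_i)-(\hat u_i-\rho\hat e_i)+\delta_i-\delta_{i+1}.
$$
Induction using (13) now gives, for $i\le k$,
$$
\|u^i-\hat u_i\|\le\|\hat u_0\|+\sum_{j<i}\|\delta_{j+1}-\delta_j\|+\Big(2\rho\sigma\sum_{j<i}\langle m_j,\tilde v_j\rangle\Big)^{1/2}. \tag{16}
$$
We bound its three terms with $L$ fixed.

*First term.* Since $0\le m_i\le\zeta$, we have $\|\hat u_i-\tilde v_i\|\le3\sigma\|\zeta\|=o(R)$. By (8), $\|\hat u_0\|\le CRL^{-\gamma/2}+o(R)$.

*Second term.* Within a window, $m_i$ moves monotonically along a segment toward that window's slope. It equals the slope after any restart in the window. Its total variation is therefore at most $2L\|\zeta\|$, so $\sigma m_i+2\hat e_i$ has total variation $o(R)$.

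The remaining part $\tilde v_i-X_i$ of $\delta_i$ is affine on each window and equals $v^1$ at $i=0$. At $k_\ell$ with $\ell\ge1$ it equals $v^\ell-P\xi^\ell$, which has norm $o(R)$ by (4) and (9). The second term is thus at most $CRL^{-\gamma/2}+o(R)$.

*Third term.* On the window $[k_\ell,k_{\ell+1})$, each $m_i$ is an average of present and earlier slopes. Hence $m_i\le2Ls^{\ell+1}/\lambda$ for large $k$. Since $\rho\sigma k\le2\lambda$, this window contributes at most
$$
C\max\{\langle s^{\ell+1},v^\ell\rangle,\langle s^{\ell+1},v^{\ell+1}\rangle\}
$$
under the square root. By (9), this is $o(R^2)$ for $\ell=0$, and at most $CR^2L^{-\gamma}\ell^{\gamma-2}+o(R^2)$ for $\ell\ge1$. The series $\sum\ell^{\gamma-2}$ converges.

Altogether, $\max_{i\le k}\|u^i-\tilde v_i\|\le CRL^{-\gamma/2}+o(R)$. Since $L$ is arbitrary and $\tilde v_k=v_\lambda$, the claims about $u^i$ follow. Equation (11) gives the claim about $\bar x^k$. ∎

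**Theorem 1.** *Assume (15). Run HOT without restarts, or with arbitrary restarts up to time $\theta k$ for a fixed $\theta<1$. Then*
$$
\boxed{\ \langle c,\bar x^k\rangle-W_n\sim\mathcal E_d\,(\sigma k)^{-2/(d+2)}\ }
$$
*and*
$$
\|c-A^\top\bar y^k-\bar z^k\|=\Theta\big((\sigma k)^{-(d+4)/(2d+4)}\big).
$$
*For fixed $\sigma$, the full KKT residual has the same order as the last expression.*

*Proof.* By (14) and Proposition 4, $\|e_k\|=O(R/k)$. Inequality (12) with $v=v_\lambda$ gives
$$
\langle\zeta,\bar x^k\rangle\le\langle\zeta,v_\lambda\rangle+o(R^2/\lambda).
$$
For the opposite inequality, suppose $Ax=b$ and $x\ge e$ for some vector $e$. Since $0\le s_\lambda\le\lambda\zeta$,
$$
\begin{aligned}
\lambda\langle\zeta,x-\xi_\lambda\rangle&=\langle s_\lambda,x\rangle-\langle\xi_\lambda,x-\xi_\lambda\rangle\\
&\ge-\lambda\|\zeta\|\|e\|-\|\xi_\lambda\|\|x-\xi_\lambda\|.
\end{aligned} \tag{17}
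$$
Take $x=\bar x^k$ and $e=e_k$. The first term in the last line is $O(\sigma R)=o(R^2)$. The second is $o(R^2)$ by Proposition 4 and (9). Since $R^2/\lambda=h^2$ and $n^{-2}=o(h^2)$, equations (4) and (8) prove the objective law.

Next apply (12) with $v=v_{2\lambda}$. The left side is asymptotic to $(1-2^{\gamma-1})\mathcal E_dR^2/k$, and the right side is at most $O(R)\|e_k\|$. Therefore $\|e_k\|=\Theta(R/k)$. The stated residual is $\|e_k\|/\sigma=\Theta(R/\lambda)$.

The other components of the KKT residual are $b-A\bar x^k=0$ and $\min(\bar x^k,\bar z^k)$. The latter is bounded in absolute value by $|e_k|$. ∎

The constant $\mathcal E_d$ depends on the unknown transport map, but the iterate reveals it.

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$
\langle c,\bar x^k\rangle-\frac{d\,\|\bar x^k\|^2}{4\sigma k}=W_n+o\big((\sigma k)^{-2/(d+2)}\big).
$$

*Proof.* Proposition 4 and (8) give $\|\bar x^k\|^2\sim\frac4d\mathcal E_d\lambda h^2$. ∎

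The correction requires one norm evaluation, and it has the same form in the units of [1].

**Corollary 3.** *Assume (15) for ADMM, and fix $0<\theta<1$. The mean $x_{\rm av}$ of the iterates $\bar x^i$ with $\theta k\le i<k$ satisfies*
$$
\langle c,x_{\rm av}\rangle-W_n\sim\frac{1-\theta^\gamma}{\gamma(1-\theta)}\,\mathcal E_d\,(\rho\sigma k)^{-2/(d+2)}.
$$

*Proof.* First let $\theta\ge1/2$ and $j=\lceil\theta k\rceil$. For $v=v_{\lambda_j}$, equations (10) and (12) give
$$
2\rho\sigma\langle\zeta,\bar x^i-v\rangle\le\|u^i-v\|^2-\|u^{i+1}-v\|^2 .
$$
Sum over $j\le i<k$. Since $\|u^j-v\|=o(R)$, we obtain $\langle\zeta,x_{\rm av}\rangle\le(\theta^{\gamma-1}+o(1))\mathcal E_dh^2$.

For a lower bound, apply (17) to $x_{\rm av}$ and the mean of the $e_i$. This mean is $(u^j-u^k)/(\rho(k-j))$ and has norm $O(R/k)$. Proposition 4 applies along every sequence of indices in $[j,k]$, so it holds uniformly there. Together with (9), it gives $\|x_{\rm av}-\xi_\lambda\|\le C(1-\theta)R+o(R)$. Thus
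$$
\langle\zeta,x_{\rm av}\rangle=\big(1+O(1-\theta)+o(1)\big)\mathcal E_dh^2 .
$$
For general $\theta$, divide $[\theta k,k]$ into equal windows and apply this estimate to each. Letting their number increase gives the mean of $\tau^{\gamma-1}$ over $[\theta,1]$. Equation (4) completes the proof. ∎

**Remark 1.** For $d=1$, $\theta=1/2$ and the value $\rho=1.7$ used in [1], this error is asymptotically $0.869$ times that of HOT at the same $\sigma$ and $k$. So the Halpern anchor brings no leading-order gain in objective value over averaged ADMM. It does give control of the last iterate, through (14). We make no claim about the residual of the last ADMM iterate, which is the quantity compared in [1].

### C. The iteration complexity

Theorem 1 suggests increasing $\sigma$, but a large $\sigma$ slows the approach to feasibility. Since $A\bar x^i=b$, infeasibility is measured by the total negative mass. Define
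$$
\operatorname{err}_i=\max\big\{|\langle c,\bar x^i\rangle-W_n|,\ \|\bar x^i_-\|_1\big\}.
$$
Let $N(\varepsilon)$ be the least $k$ for which some $\sigma>0$ makes Algorithm 1, without restarts, satisfy $\operatorname{err}_i\le\varepsilon$ for all $i\ge k$. The choice of $\sigma$ may depend on $\mu,\nu,n$ and $\varepsilon$.

**Theorem 2.** *There is $C=C(\mu,\nu)$ such that, for all $n$ and all $C/M\le\varepsilon\le1/C$,*
$$
C^{-1}\varepsilon^{-1-d/4}\le N(\varepsilon)\le C\varepsilon^{-1-d/4}.
$$
*The upper bound is attained with $\sigma=\Theta(\varepsilon^{-d/4})$. In particular, HOT on the reduced model takes $\Theta(M^{3/2}\varepsilon^{-5/4})$ flops.*

The proof is in Appendix C.

**Remark 2.** These results are consistent with [1], whose $O(1/k)$ rate applies on each fixed grid. They show that this rate is not uniform in the resolution, for any admissible pair of densities and any choice of a fixed $\sigma$.

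## IV. Examples

The following values come from (2). They are not numerical experiments.

### A. Translated images

If $\nu$ is a translate of $\mu$, then $H=I$. The objective error on the reduced model is asymptotic to
$$
\tfrac25\big(\tfrac34\big)^{2/3}\Big(\int\mu^{5/3}\Big)(\sigma k)^{-2/3}.
$$
It does not depend on the displacement. Comparing an image with itself therefore has the same leading error as comparing it with a translate.

### B. The order of the axes

The reduced model could equally move the second coordinate first. This replaces $H_{11}$ by $H_{22}$ in (2), without changing the size or value of the linear program.

Let $\mu$ be uniform on $[0,\frac14]\times[0,1]$ and let $\nu$ be uniform on $[0,1]\times[0,\frac14]$. Then $H=\operatorname{diag}(4,\frac14)$. The two orders give $\mathcal E_1\approx0.524$ and $\mathcal E_1\approx1.321$, in the ratio $16^{1/3}$. At equal $\sigma$, moving along the stretched axis first reaches a given objective error with asymptotically one quarter of the iterations.

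## V. Conclusion

At high resolution, HOT follows the quadratic regularization path of the reduced model. This determines its objective error, including the constant, and gives a correction that removes the leading term. With the best fixed penalty parameter, its iteration count is $\Theta(\varepsilon^{-5/4})$, against $\Theta(\varepsilon^{-3/2})$ on the original model. We have not treated schedules that change $\sigma$ during the run. Their best possible exponent, and the next term of the error for smooth densities, remain open.

## Appendix A. Proof of Proposition 1

For $t>0$, let $\omega_t(p)$ be the supremum of $D(p+w,Tp+w')$ over $w,w'\in[-t,t]^2$. Write $\Delta_w\phi(p)=\phi(p+w)+\phi(p-w)-2\phi(p)\ge0$. The subgradient inequalities at $p$ and $Tp$ give
$$
\tfrac12D(p+w,Tp+w')\le\Delta_w\phi(p)+\Delta_{w'}\psi(Tp)+2t^2 .
$$
The function $\Delta_w\phi$ is convex and even in $w$, so it is at most $\Delta_{(t,t)}\phi+\Delta_{(t,-t)}\phi$.

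The integral $\int_\Omega\Delta_w\phi$ is the difference of the integrals of $\phi(\cdot+w)-\phi$ over $\Omega$ and $\Omega-w$. This integrand is bounded by $2t$, and the two sets differ in area at most $4t$. Hence $\int_\Omega\Delta_w\phi\le8t^2$, and likewise for $\psi$. It follows that $\int\omega_t\,d\mu\le68\Lambda t^2$.

Now take a density $0\le\mu'\le\mu$, and put $\nu'=T_\#\mu'\le\nu$. Tile the plane by squares of side $r\le1$. For tiles $B,B'$, let $\pi_{BB'}=\mu'(B\cap T^{-1}B')$, and define
$$
\pi'=\sum_{\pi_{BB'}>0}\pi_{BB'}\,\frac{\mu'1_B}{\mu'(B)}\otimes\frac{\nu'1_{B'}}{\nu'(B')}.
$$
This couples $\mu'$ and $\nu'$. By (3),
$$
\langle\zeta,[\pi']\rangle\le\int\omega_{r+1/n}\,d\mu\le68\Lambda(r+1/n)^2. \tag{18}
$$

Before cell averaging, the fiber over $p\in B$ is $\mu'(p)$ times a mixture of probability densities. The weights are $\pi_{BB'}/\mu'(B)$, and the density indexed by $B'$ is bounded by $\Lambda r^{2-d}/\nu'(B')$. By Jensen's inequality, the fibers indexed by $p$ have total squared norm at most
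$$
\Lambda r^{2-d}\sum_{B,B'}\frac{\pi_{BB'}}{\mu'(B)\nu'(B')}\int_B(\mu')^2 . \tag{19}
$$
For $f^{(2)}$, exchange the two marginals. Cell averaging can only decrease these norms.

Each $B'$ contributes at most $\Lambda^2r^{2-d}$ to (19), and at most $4/r^2$ tiles have positive mass. Taking $\mu'=\mu$ proves the proposition. ∎

## Appendix B. Proof of Proposition 2

**The problem on one fiber.** Let $Q$ be a positive definite quadratic form on $\mathbb R^d$. Among functions $F\ge0$ of mass $m>0$, the integral $\int(QF+\frac12F^2)$ is minimized by $F=(\alpha-Q)_+$, with $\alpha$ determined by the mass. Direct integration gives the minimum as
$$
\alpha m-\tfrac12\int(\alpha-Q)_+^2=\gamma^{-1}\int QF. \tag{20}
$$
For $d=1$ and $Q(t)=at^2$, we have $\int QF=\frac15(\frac34)^{2/3}m^{5/3}a^{1/3}$. For $d=2$ and $Q(t)=t^\top H^{-1}t$, we have $\int QF=\frac13\sqrt{2/\pi}\,m^{3/2}(\det H)^{-1/4}$.

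Attach the following data to the fibers.

| Fiber | Center | Mass $m$ | Form $Q(t)$ |
|---|---|---|---|
| $d=1$, over $p$ | $(Tp)_1$ | $\mu(p)$ | $t^2/H_{11}$ |
| $d=1$, over $q=Tp$ | $p_2$ | $\nu(q)$ | $t^2\det H/H_{11}$ |
| $d=2$, over $p$ | $Tp$ | $\mu(p)$ | $t^\top H^{-1}t$ |

Using $\mu=\nu(T)\det H$, the integral of (20) over all fibers is $\mathcal E_d/\gamma$.

**Lower bound.** On almost every fiber of positive mass, $\zeta^\circ$ is convex, vanishes at the center, and satisfies $h^{-2}\zeta^\circ(\text{center}+ht)\to Q(t)$.

- In the first row, this follows by conjugating the second-order expansion of $\phi(\cdot,p_2)$.
- In the second row, $\zeta^\circ(q,\cdot)$ is the minimum of $D(\cdot,q)$ over the first coordinate, and $D(p+w,Tp)=w^\top Hw+o(|w|^2)$.
- In the third row, it is the expansion of $\psi$ at $Tp$.

Step functions satisfy $\langle\zeta,x\rangle=\langle\zeta^\circ,x\rangle$. On a fiber with prescribed mass $m_n$, weak duality with multiplier $\alpha R^2$ bounds the contribution to $\Phi/R^2$ from below by
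$$
\alpha m_n-\tfrac12\int\big(\alpha-h^{-2}\zeta^\circ(\text{center}+ht)\big)_+^2\,dt,
$$
where the integral is over the rescaled fiber.

Lebesgue differentiation gives $m_n\to m$ almost everywhere. Convexity confines the integrand to a bounded set for small $h$, so the expression converges to (20). The contributions to $\Phi$ are nonnegative, and Fatou's lemma gives $\liminf\Phi/R^2\ge\mathcal E_d/\gamma$.

When $nh\ge1$, Proposition 1 with $r=h$ gives $\Phi\le\Psi\le CR^2$. Thus $\mathcal E_d$ is finite, and it is positive by (2).

**Upper bound: most of the mass.** Assume $nh\to\infty$, and fix $0<\epsilon<1$. By the theorems of Lusin and Egorov, there is a compact set $G$ with $\mu(G)\ge1-\epsilon^2$ on which the following hold.

- The functions $T,H,\mu,\nu\circ T$ are continuous, with $H$ positive definite and both densities positive.
- The first-order expansion of $T$ at $p$, and the second-order expansions of $\phi$ at $p$ and $\psi$ at $Tp$, are uniform.

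For $p\in G$, define a probability density $K_p(w)$ on $\mathbb R^2$. If $d=1$, let $(Hw)_1$ and $w_2$ be independent, with the densities $F/m$ of the first two rows of the table. This defines $K_p$ because $H_{11}>0$. If $d=2$, let $Hw$ have the density $F/m$ of the third row. These kernels are even, jointly continuous, and supported in a common ball.

For $p,p'\in G$ and $w=(p'-p)/h$, set
$$
\Gamma_h(p,p')=h^{-2}\min\{\mu(p)K_p(w),\ \mu(p')K_{p'}(w)\},
$$
and set $\Gamma_h=0$ elsewhere. By symmetry, its two marginals coincide. Write them as $\mu-\mu''$, where $0\le\mu''\le\mu$. Uniform continuity on $G$ and continuity of translations in $L^1$ show that the mass of $\Gamma_h$ tends to $\mu(G)$. Hence $\int\mu''\le\epsilon^2+o(1)$.

Let $\pi_h$ be the image of $\Gamma_h$ under $(p,p')\mapsto(p,Tp')$. Its density satisfies
$$
\pi_h(p,Tp')=\Gamma_h(p,p')\frac{\nu(Tp')}{\mu(p')}\le h^{-2}\nu(Tp')K_{p'}(w). \tag{21}
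$$
Write $Tp'=Tp+ht$. Wherever $\Gamma_h>0$, the vector $t$ is bounded and $t=H(p)w+o(1)$ uniformly. Therefore
$$
\pi_h(p,Tp+ht)\le h^{-2}\Big(\mu(p)\frac{K_p(H^{-1}t)}{\det H}+o(1)\Big), \tag{22}
$$
and the left side vanishes for $t$ outside a fixed ball.

For $d=1$, integrate (22) over the second target coordinate and (21) over the first source coordinate. For $d=2$, use (22) directly. In each case the fiber is bounded by $h^{-d}(F+o(1))$ in rescaled coordinates, with uniformly bounded support. Thus $\limsup\|[\pi_h]\|^2/R^2$ is at most the integral of $\int F^2$ over all fibers.

Since $1/n=o(h)$, the expansions of $\phi$ and $\psi$ also give, uniformly where $\Gamma_h>0$,
$$
\bar D(p,Tp')=h^2\big(w^\top Hw+o(1)\big).
$$
The forms in the table match this cost, because
$$
w^\top Hw=\frac{(Hw)_1^2}{H_{11}}+\frac{\det H}{H_{11}}w_2^2=(Hw)^\top H^{-1}(Hw).
$$
Integrating against $\Gamma_h\le h^{-2}\mu(p)K_p(w)$ and adding the norm estimate, we obtain
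$$
\limsup J_\lambda([\pi_h])/R^2\le\mathcal E_d/\gamma. \tag{23}
$$

**Upper bound: the remainder.** Keep $(1-\epsilon)\pi_h$. The missing marginals are
$$
\mu'=\epsilon\mu+(1-\epsilon)\mu'',\qquad \nu'=T_\#\mu'.
$$
They dominate $\epsilon\mu$ and $\epsilon\nu$, and each has squared norm at most $4\Lambda\epsilon^2+o(1)$. Couple them by the plan $\pi'$ of Appendix A, with $r=\delta h$ for a fixed $\delta>0$. By (18), $\limsup\lambda\langle\zeta,[\pi']\rangle/R^2\le68\Lambda\delta^2$.

Call a tile $B'$ light if $0<\nu(B')<\sqrt\epsilon\,r^2$. Every other tile of positive mass has $\nu'(B')\ge\epsilon^{3/2}r^2$. Together, these other tiles contribute at most $r^{-d}(4\Lambda^2\sqrt\epsilon+o(1))$ to (19).

The light tiles contribute at most $\Lambda^2r^{-d}$ times their total area. By Lebesgue differentiation, the upper limit of this area is at most
$$
|\{q\in\operatorname{supp}\nu:\nu(q)\le\sqrt\epsilon\}| .
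$$
This tends to zero with $\epsilon$, since $\nu$ is positive almost everywhere on its support. The same argument applies with the marginals exchanged. Hence
$$
\limsup\|[\pi']\|^2/R^2\le\delta^{-d}\eta(\epsilon),\qquad \eta(\epsilon)\to0\ \text{ as }\epsilon\to0 .
$$
The vector $(1-\epsilon)[\pi_h]+[\pi']$ is feasible. Combine these estimates with (23), using Cauchy-Schwarz for the cross term. Letting first $\epsilon\to0$ and then $\delta\to0$ gives $\limsup\Psi/R^2\le\mathcal E_d/\gamma$. ∎

## Appendix C. Proof of Theorem 2

Apply (13) with $m=\zeta$, so that $\hat e=0$ and $\hat u=v+\sigma\zeta$. Convexity and induction in (10) give
$$
\|u^i-\hat u\|^2\le\|\hat u\|^2+4\sigma i\langle\zeta,v\rangle .
$$
Choose $v$ from Proposition 1 and use (14). For every $\sigma>0$, $i\ge1$ and $1/n\le r\le1$, we get
$$
i\|e_i\|\le\|u^i\|\le C\big(r^{-d/2}+\sigma+r\sqrt{\sigma i}\big). \tag{24}
$$

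**Upper bound.** Take $\sigma=r^{-d/2}$ and $i\ge r^{-2-d/2}$. Then (24) gives $\|e_i\|\le Cr^2$. Since $\bar x^i\ge e_i$, we have $\|\bar x^i_-\|_1\le Cr^2$ and $\langle\zeta,\bar x^i\rangle\ge-Cr^2$. By (12) and (14),
$$
\langle\zeta,\bar x^i\rangle\le\langle\zeta,v\rangle+\|e_i\|\|v\|/\sigma\le Cr^2 .
$$
Equation (4) gives $\operatorname{err}_i\le Cr^2$. Choose $r^2$ to be a sufficiently small constant multiple of $\varepsilon$.

**Lower bound.** Suppose that some $\sigma$ gives $\operatorname{err}_i\le\varepsilon$ for all $i\ge k=\lceil\delta\varepsilon^{-1-d/4}\rceil$. Put $K=Lk$. We derive a contradiction by choosing first a large integer $L$, then a small $\delta$, and then requiring $\varepsilon$ to be small.

*Step 1: the penalty parameter must be large.* When $L\delta$ is small, $r=K^{-2/(d+4)}\ge\sqrt\varepsilon\ge1/n$. Equation (24) gives
$$
\|u^i\|\le C_1\big(K^{d/(d+4)}+\sigma\big)\qquad(i\le K), \tag{25}
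$$
where $C_1$ does not depend on $L$ or $\delta$. By (4) and (11), the same bound holds for $\|\bar x^i\|$ with a larger constant.

For any $\lambda>0$, equations (4), (6) and (7) imply
$$
\tfrac12\|\bar x^K\|^2\ge\Phi(\lambda)-C\lambda\varepsilon .
$$
Take $\lambda$ to be a small constant multiple of $\varepsilon^{-(d+2)/2}$. Both $\lambda$ and $n\ge\varepsilon^{-1/2}$ are large, so Proposition 2 yields $\|\bar x^K\|\ge C^{-1}\varepsilon^{-d/4}$.

On the other hand, $K^{d/(d+4)}\le(2L\delta)^{d/(d+4)}\varepsilon^{-d/4}$. For small $L\delta$, it follows that
$$
\sigma\ge c_1\varepsilon^{-d/4}\ge K^{d/(d+4)}, \tag{26}
$$
with $c_1>0$ independent of $L$ and $\delta$. In particular, $i\|e_i\|\le\|u^i\|\le2C_1\sigma$ for $i\le K$.

*Step 2: a large penalty parameter forces negative mass.* Put $U^i=(i+1)u^i$. Then
$$
U^{i+1}=U^i-2(i+1)e_i=(i+1)|\bar x^i-\sigma g^i|\ge0. \tag{27}
$$
The variables live on a set of measure at most $2$, and $\|\bar x^i\|_1\le2+2\varepsilon\le4$ for $i\ge k$.

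Let $\eta=(p_1-\frac12)(q_1-\frac12)$, evaluated at cell centers. If $d=1$, place it in the component $f^{(1)}$ and set the other component to zero. Then
$$
A\eta=0,\qquad |\eta|\le\tfrac14,\qquad |\langle c,\eta\rangle|=2\|\eta\|^2\ge\tfrac1{128}.
$$
Since $\langle g^i,\eta\rangle=\langle c,\eta\rangle$, we have $\|g^i\|_1\ge1/32$. By (27), $\int U^K\ge K(\sigma/32-4)\ge K\sigma/40$ for small $\varepsilon$.

Define $S_i=\int(U^i-K\sigma/200)_+$. Then $S_K\ge3K\sigma/200$. Also $S_k\le6C_1k\sigma\le K\sigma/200$ if $L\ge1200C_1$. Therefore
$$
S_K-S_k\ge K\sigma/100. \tag{28}
$$

For $k\le i<K$, the increment $S_{i+1}-S_i$ is at most the integral of $2(i+1)(e_i)_-$ over $\{U^{i+1}>K\sigma/200\}$. We split this set into two parts.

- Where $e_i=\bar x^i$, the contribution is at most $2K\varepsilon$.
- Where $e_i=\sigma g^i<0$, the inequality $u^i\ge0$ gives $-\sigma g^i\le\bar x^i$. Hence $U^{i+1}\le2K\bar x^i$, and so $\bar x^i>\sigma/400$. This part has measure at most $1600/\sigma$. By Cauchy-Schwarz, it contributes at most $80(i+1)\|e_i\|/\sqrt\sigma\le C\sqrt\sigma$.

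Summing and using (28) gives $\sigma/100\le2K\varepsilon+C\sqrt\sigma$. Since $\sigma$ is large by (26),
$$
\sigma\le400K\varepsilon\le800L\delta\,\varepsilon^{-d/4}.
$$
This contradicts (26) when $\delta$ is small.

Finally, an iteration on the reduced model takes $\Theta(M^{3/2})$ flops [1], which gives the stated total. ∎
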